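# The price of Hellinger robustness with finitely many adaptive quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suresh (2021) showed that a test between two distributions can be made robust in Hellinger distance at a constant-factor cost in samples. We show that the worst-case cost is polynomial, for every fixed slack $\gamma$, if the samples are observed through a fixed number $L$ of quantizers with a fixed number $D$ of outputs. When the error probability $\delta$ is below a small constant, this holds even for quantizers designed adaptively and with shared randomness. For such $\delta$, and all $\gamma>\sqrt{2+\sqrt2}$ outside a discrete set, the worst-case sample complexity at small Hellinger distance $H$ is $\Theta(H^{-2-2/k}\log(1/\delta))$, where $k$ is an explicit integer-valued function of $\gamma$ and $L(D-1)$. We also show that Suresh's test is robust for every $\gamma>1+\sqrt2$, which closes the $\sqrt2$-gap in its analysis.

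## 1 Introduction

### 1.1 Robust hypothesis testing

We identify distributions with their densities and write
$$H^2(P,Q)=\tfrac12\|\sqrt P-\sqrt Q\|^2=1-\langle\sqrt P,\sqrt Q\rangle,$$
with the $L^2$ norm and inner product. Let $P$ and $Q$ be known, and let $X_1,\dots,X_n$ be independent samples from an unknown distribution $R$. For a slack $\gamma>1$, the $\gamma$-robust testing problem of Suresh (2021) is to distinguish
$$\mathcal H_0:\ \gamma H(P,R)\le H(Q,R),\qquad\qquad \mathcal H_1:\ \gamma H(Q,R)\le H(P,R).$$
A test has error at most $\delta$ if it rejects $\mathcal H_i$ with probability at most $\delta$ whenever $R$ satisfies $\mathcal H_i$. Throughout, $h=H^2(P,Q)\in(0,1)$.

Suresh's HellingerTest decides by the sign of $\sum_t\psi(X_t)$, where $\psi=(P-Q)/(P+Q)$. For $\gamma>2+\sqrt2$ it uses $O(\log(1/\delta)/h)$ samples. For small $h$, this many are needed even when $R\in\{P,Q\}$. In this sense robustness is free.

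### 1.2 Quantized hypothesis testing

HellingerTest is offered as a replacement for the Scheffé test. The latter keeps one bit of each sample, whereas HellingerTest keeps a real number. This suggests a question:

> *How much of the gain survives at finite precision, and can a larger slack, several quantizers or adaptivity restore it?*

A *$D$-ary quantizer* is a Markov kernel $W$ from the domain to a set of $D$ messages. An *$(L,D)$-test* first draws a random seed, independent of the samples. At time $t$ it chooses a $D$-ary quantizer $W_t$ as a function of the seed and the earlier messages, and receives $Y_t\sim W_t(\cdot\mid X_t)$. It decides from the seed and the messages. The only restriction is that at most $L$ distinct quantizers occur in each run. They need not come from a list fixed in advance, so the model includes $L$ rounds of interaction with one quantizer per round. A test is *oblivious* if $W_1,\dots,W_n$ depend on neither the seed nor the messages.

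Let $N^{L,D}_\delta(P,Q,\gamma)$ be the least number of samples with which an $(L,D)$-test solves the $\gamma$-robust problem with error at most $\delta$.

### 1.3 Related works

Without quantization, the test of Baraud (2011) is robust for $\gamma>1+\sqrt2$. Modak, Balakrishnan and Suresh (2025) showed that for
$$\gamma<\gamma_0:=\sqrt{2+\sqrt2}$$
some pairs admit no robust test. (They state the slack for $H^2$.) We therefore take $\gamma>\gamma_0$.

Quantized testing of simple hypotheses is classical (Tsitsiklis, 1988). The closest work to ours is that of Pensia, Jog and Loh (2022); see also Bhatt et al. (2021). They showed that one $D$-ary quantizer increases a sample complexity $n$ by a factor $O(1+\log(n)/D)$, and that this is tight. Kazemi, Pensia and Jog (2025) showed that for simple hypotheses, interaction and distinct quantizers save only a constant factor.

Pensia, Jog and Loh also proved the logarithmic bound for robustness in total variation. Their proof uses least favorable distributions (Huber, 1965; Veeravalli, Başar and Poor, 1994). The stochastic ordering behind that method fails for some other neighborhoods (Gül, 2017). We show that for Hellinger robustness the logarithmic bound itself fails with any fixed number of quantizers, and that additional quantizers give polynomial savings.

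We borrow several tools. Geometric scales of the likelihood ratio appear in Bhatt et al. and in Pensia, Jog and Loh. Unbiased random rounding is standard in distributed mean estimation (Suresh et al., 2017). Our statistic has the form used by Baraud and Birgé (2018), and its mean is bounded by completing a square as in Modak et al. Lemma 2 is the collision argument of Bousquet, Kane and Moran (2019), which Modak et al. adapted to Hellinger distance.

## 2 Contributions

### 2.1 Test statistic

Put $\kappa=\gamma^2$ and
$$\rho=\frac{4\kappa}{(\kappa+1)^2},\qquad \sigma=\frac{2(2\kappa-1)}{\kappa^2},\qquad \lambda_1=\sigma,\qquad \lambda_j=2\sigma+(j-2)\rho\quad(j\ge2).$$
For $\gamma>\gamma_0$ we have $0<\rho<\sigma<1$. Write $a=\sqrt P$, $b=\sqrt Q$, $s=\sqrt R$, and define
$$c_0=\frac{(\kappa a-b)_+}{\kappa-1},\qquad c_1=\frac{(\kappa b-a)_+}{\kappa-1},\qquad r_i^2=\|c_i\|^2-1 .$$
The next two lemmas let us treat $\mathcal H_i$ as the ball with center $c_i$ and radius $r_i$. They are proved in Section 6.

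**Lemma 1.** *If $R$ satisfies $\mathcal H_i$, then $\|s-c_i\|^2\le r_i^2$. Moreover $r_0^2+r_1^2=\int V$, where $V=c_0^2+c_1^2-a^2-b^2$, and pointwise:*

1. *$|c_0-c_1|\ge|a-b|$;*
2. *$2V=\rho(c_0-c_1)^2$ where $c_0c_1>0$;*
3. *$2V\le\sigma(c_0-c_1)^2$ where $c_0c_1=0$, with equality where $ab=0$.*

**Lemma 2.** *Let $P,Q,R$ be step densities on a bounded interval, with $\|s-c_i\|^2<r_i^2$. Every $n$-sample test with error at most $\delta$ rejects $\mathcal H_i$ with probability at most $\delta$ under $R$.*

Our test is based on
$$f=\frac{c_0-c_1}{c_0+c_1}\in[-1,1],$$
with the convention $0/0=0$. It divides the range of $f$ into geometric windows, keeps the most informative ones, and rounds $f$ at random on those.

### 2.2 Theoretical guarantees

Let $L\ge1$, $D\ge2$ and $m=L(D-1)$. Our main result is the following lower bound.

**Theorem 1.** *Let $\gamma>\gamma_0$, and let $k\ge1$ be an integer with $\lambda_{k+1}>m$. There are $c,h_0,\delta_0>0$, depending only on $\gamma,L,D,k$, with the following property. For every $h\le h_0$ there are $P,Q$ with $H^2(P,Q)=h$ and*
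$$N^{L,D}_\delta(P,Q,\gamma)\ge \frac{c\log(1/\delta)}{h^{1+1/k}}\qquad\text{for all }\delta\le\delta_0 .$$
*For oblivious tests the bound holds for all $\delta\le1/3$. For the same pair, if $R\in\{P,Q\}$ is promised, an oblivious $(1,2)$-test needs only $O(\log(1/\delta)/h)$ samples.*

Since $\lambda_j\to\infty$, the theorem gives a polynomial loss however large $\gamma$, $L$ and $D$ are. The upper bound uses neither adaptivity nor a seed.

**Theorem 2.** *Let $\gamma>\gamma_0$, let $k\ge m$ be an integer with $\lambda_k<m$, and put $\eta=1-\max(\sigma,\lambda_k/m)$. For all $P,Q$ and $\delta\le1/3$, an oblivious $(L,D)$-test has error at most $\delta$ with at most*
$$\frac{C_\gamma L}{\eta^2}\cdot\frac{\log(1/\delta)}{h^{1+1/k}}$$
*samples, where $C_\gamma$ depends only on $\gamma$.*

Define
$$k(\gamma,m)=\max\{j:\lambda_j<m\}.$$
This is at least $m$, because $\lambda_m\le m\sigma<m$. Call $\gamma$ *exceptional* if $\lambda_j=m$ for some $j$. Each $\lambda_j$ is strictly decreasing in $\gamma$ and is at least $j\rho$, so a bounded interval contains finitely many exceptional values. At all other values the two theorems match.

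**Corollary 1.** *Fix $L$, $D$ and a non-exceptional $\gamma>\gamma_0$. For all sufficiently small $h$ and $\delta$,*
$$\sup_{H^2(P,Q)=h}N^{L,D}_\delta(P,Q,\gamma)=\Theta\!\left(\frac{\log(1/\delta)}{h^{1+1/k(\gamma,m)}}\right).$$

For a single one-bit quantizer, the first steps are as follows. Here $H=\sqrt h$, and the factor $\log(1/\delta)$ is omitted.

| Slack $\gamma$ | Worst-case sample complexity |
|---|---|
| $\gamma_0<\gamma<1+\sqrt3$ | $H^{-4}$ |
| $1+\sqrt3<\gamma<3.31\ldots$ | $H^{-3}$ |
| from $3.31\ldots$ to about $3.84$ | $H^{-8/3}$ |
| from about $3.84$ to $4.31\ldots$ | $H^{-5/2}$ |

As $\gamma\to\infty$, we have $k(\gamma,m)\sim m\gamma^2/4$.

### 2.3 Implications for distributed testing

The exponent depends on $L$ and $D$ only through $L(D-1)$. For example, three one-bit quantizers chosen adaptively give the same exponent as one fixed two-bit quantizer. Since $\lambda_{j+1}-\lambda_j<1$, every additional quantizer strictly increases $k(\gamma,m)$.

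The polynomial loss disappears when $m$ may grow. Take $k=m=\lceil\log(1/h)\rceil$ in Theorem 2, so that $\eta=1-\sigma$. One quantizer with $m+1$ outputs then needs $O(\log(1/\delta)/h)$ samples, and $m$ one-bit quantizers lose a further factor $O(m)$. In particular, the pair in Theorem 1 is easy under robustness alone and under quantization alone.

For tests with a seed, the restriction to small $\delta$ in Theorem 1 cannot be removed.

**Lemma 3.** *If $\gamma>\gamma_0$, $\sigma<\delta<1/2$ and $h\le1/2$, then*
$$N^{1,2}_\delta(P,Q,\gamma)\le \frac{C_\gamma\log^2(1/h)}{(\delta-\sigma)^2\,h}.$$

At $\gamma=2+\sqrt2$ we have $\sigma<1/3$. One randomly chosen one-bit quantizer then achieves error $1/3$ with $\tilde O(H^{-2})$ samples. A small enough constant error requires $\Omega(H^{-8/3})$ samples in the worst case.

### 2.4 Implications for HellingerTest

Suresh (2021, Theorem 2) showed that for every $\gamma<1+\sqrt2$ the mean of $\psi$ can vanish under $\mathcal H_0$. The range up to $2+\sqrt2$ was left open. The smaller constant is the right one.

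**Theorem 3.** *For all $P,Q,R$,*
$$\mathbb E_R[\psi]\ge(2-\sqrt2)H^2(Q,R)-(2+\sqrt2)H^2(P,R).$$
*Hence, for fixed $\gamma>1+\sqrt2$ and all $\delta\le 1/3$, HellingerTest has error at most $\delta$ with $O(\log(1/\delta)/h)$ samples. So does the majority vote of bits $Y_t\sim\mathrm{Bernoulli}((1+\psi(X_t))/2)$, with $O(\log(1/\delta)/h^2)$ samples.*

By Theorem 1, this majority vote has the optimal worst-case order among oblivious $(1,2)$-tests when $1+\sqrt2<\gamma<1+\sqrt3$.

## 3 Proof of Theorem 1

We spread the difference between $P$ and $Q$ over $k+1$ cells whose masses lie on widely separated scales. The probability of any one message is sensitive to essentially one scale. The hypotheses are wide enough to cancel $m$ such measurements, and a volume argument shows that choosing the measurements adaptively does not avoid this.

In this section $d>0$ is small. Implied constants depend only on $\gamma,L,D,k$, and $o(\cdot)$ refers to $d\to0$.

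**The distributions.** Let $t_j=2j/k-1$ and $u_j=d^{|t_j|}$ for $j=0,\dots,k$. The domain is an interval made up of unit intervals: one interval $I_j$ for each $j$ with $t_j\neq0$, and one more interval $I_*$. If $k$ is even, we set $I_{k/2}=I_*$. Define step functions $u$ and $\varepsilon$ as follows.

- On $I_j$ with $t_j\ne0$, let $u=u_j$ and $\varepsilon=\operatorname{sgn}t_j$.
- On $I_*$, let $u$ be a constant $u_*$. If $k$ is odd, let $\varepsilon=0$ there. If $k$ is even, let $\varepsilon=1$ on one half and $\varepsilon=-1$ on the other.

Set
$$(a,b)=\begin{cases}\frac{\kappa-1}{\kappa}\,(u+d\varepsilon,\ u-d\varepsilon)&\text{on }I_0\cup I_k,\\[3pt] \left(u+\frac{\kappa-1}{\kappa+1}d\varepsilon,\ \ u-\frac{\kappa-1}{\kappa+1}d\varepsilon\right)&\text{elsewhere.}\end{cases}$$
Choose $u_*=1-o(1)$ so that $\|a\|=1$. By symmetry, $\|b\|=1$ and $r_0=r_1$. Let $P=a^2$ and $Q=b^2$. Then $h$ is a constant multiple of $d^2$, so every small $h$ is attained.

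Since $Q(I_k)=0$ and $P(I_k)=\Theta(h)$, the indicator of $I_k$ distinguishes $P$ from $Q$ with $O(\log(1/\delta)/h)$ samples. This is the last claim of the theorem.

Direct substitution gives $c_0=u+d\varepsilon$ and $c_1=u-d\varepsilon$ everywhere. We have $ab=0$ on $I_0\cup I_k$ and $c_0c_1>0$ elsewhere. Lemma 1 therefore gives $2(r_0^2+r_1^2)=4d^2(2\sigma+(k-1)\rho)$, that is,
$$r_0^2=r_1^2=\lambda_{k+1}d^2. \tag{1}$$

**The perturbations.** Let
$$\Theta=[-\tfrac32,\tfrac12]\times[-1,1]^{k-1}\times[-\tfrac12,\tfrac32].$$
For $\theta=(\theta_0,\dots,\theta_k)\in\Theta$, define
$$M_\theta=u^2+2du\varepsilon\sum_{j=0}^k\theta_j1_{I_j},\qquad R_\theta=M_\theta+\Big(1-\int M_\theta\Big)1_{I_*}.$$
Write $\bar R$ for $R_\theta$ at $\theta=0$. We have $u^2=(a^2+b^2)/2+O(d^2)$, $\int_{I_*}\varepsilon=0$, and $u_j\le d^{1/k}$ when $t_j\neq0$. Hence
$$1-\int M_\theta=O(d^{1+1/k}). \tag{2}$$

On $I_0$ and $I_k$, the function $R_\theta$ equals $d^2(1-2\theta_0)$ and $d^2(1+2\theta_k)$ respectively. Elsewhere $d/u=o(1)$, so $R_\theta=(1+o(1))u^2$. Thus $R_\theta$ is a density.

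For $0<j<k$, expanding the square root gives $\sqrt{R_\theta}=u+d\varepsilon\theta_j+o(d)$ on $I_j$. For odd $k$ we also have $\sqrt{R_\theta}=u+o(d)$ on $I_*$. Therefore, uniformly on $\Theta$,
$$\|\sqrt{R_\theta}-c_i\|^2=d^2\big(\Phi_i(\theta)+o(1)\big), \tag{3}$$
where
$$\Phi_0(\theta)=(1-2\theta_0)+\sum_{0<j<k}(1-\theta_j)^2+\big(2-\sqrt{1+2\theta_k}\big)^2,$$
$$\Phi_1(\theta)=\big(2-\sqrt{1-2\theta_0}\big)^2+\sum_{0<j<k}(1+\theta_j)^2+(1+2\theta_k).$$

The sets $\{j,k-j\}$ partition the coordinates into *blocks* of size one or two. Call $v\in\mathbb R^{k+1}$ *simple* if it is supported on one block $\{j,k-j\}$ and, when this block has size two, $v_jv_{k-j}\le0$. The next lemma shows that one message essentially measures one simple linear form.

**Lemma 4.** *Let $w$ be a measurable function with values in $[0,1]$, and put $\bar w=\int w\bar R$. There is a simple vector $v(w)$, with entries $O(d)$, such that for all $\theta\in\Theta$,*
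$$\bar w+v(w)\cdot\theta\ge0\qquad\text{and}\qquad\int wR_\theta=\bar w+v(w)\cdot\theta+O\big(d^{1+1/k}\sqrt{\bar w}\big).$$

*Proof.* Let $v_j=2d\int_{I_j}u\varepsilon w$. By (2) and $\int_{I_*}w=O(\bar w)$,
$$\int wR_\theta=\bar w+\sum_jv_j\theta_j+O(d^{1+1/k}\bar w).$$
On $I_j$ we have $u=(1+o(1))u_j$ and $\bar R=(1+o(1))u_j^2$. Hence $\int_{I_j}w$ is at most $1$ and is also $O(\bar w/u_j^2)$. This gives two bounds:
$$|v_j|=O(du_j),\qquad |v_j|=O(d\bar w/u_j).$$
If $i$ and $j$ lie in different blocks, then $|t_i|$ and $|t_j|$ differ by at least $2/k$. Say $u_j\le d^{2/k}u_i$. The first bound for $j$ and the second for $i$ give
$$|v_iv_j|=O(d^{2+2/k}\bar w). \tag{4}$$

Let $j^*$ be the first index maximizing $|v_j|$. Obtain $v(w)$ from $(v_j)$ by setting all entries outside the block of $j^*$ to zero. By (4), each deleted entry satisfies $v_j^2\le|v_jv_{j^*}|=O(d^{2+2/k}\bar w)$. This proves the approximation.

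The vector $v(w)$ is simple because $w\ge0$ and $\varepsilon$ has opposite signs on the two cells of a block. Finally, $\bar R+2du\varepsilon\theta_j\ge0$ on each $I_j$. So $\bar w+v(w)\cdot\theta$ is the integral of $w$ against a nonnegative function. ∎

Next we show that cancelling a simple form costs at most one unit of $\Phi_i$.

**Lemma 5.** *Given at most $m$ simple vectors and $i\in\{0,1\}$, there is $\theta^i\in\Theta$ orthogonal to all of them with $\Phi_i(\theta^i)\le m$.*

*Proof.* Let $\xi$ be the corner of $\Theta$ with all coordinates positive if $i=0$, and all negative if $i=1$. The $j$th summand of $\Phi_i$ is convex, equals $1$ at $0$, and equals $0$ at $\xi_j$. So for $\alpha\in[0,1]^{k+1}$, the point $\theta^i=(\alpha_j\xi_j)_j$ lies in $\Theta$ and satisfies
$$\Phi_i(\theta^i)\le\sum_j(1-\alpha_j).$$
Discard zero vectors and choose $\alpha$ block by block.

- If the block supports none of the vectors, take $\alpha=1$ on it.
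- If it supports at least as many vectors as it has coordinates, take $\alpha=0$ on it.
- Otherwise it has two coordinates and supports one vector $v$. The numbers $v_j\xi_j$ and $v_{k-j}\xi_{k-j}$ have nonpositive product, so some convex combination of them is zero. Take its weights as $\alpha_j$ and $\alpha_{k-j}$.

Then $\theta^i$ is orthogonal to every vector. Each block contributes to $\sum_j(1-\alpha_j)$ at most the number of vectors it supports. ∎

*Proof of Theorem 1.* Consider an $(L,D)$-test with $n$ samples and error at most $\delta$. Let $\mathbb P_\theta$ be the law of its seed and messages under $R_\theta$.

**Step 1: parameter sets.** Put $m'=(m+\lambda_{k+1})/2$. For $\zeta\in(0,1/4)$, define
$$\Theta_i=\{\theta\in(1-\zeta)\Theta:\Phi_i(\theta)\le m'\}.$$
The set $\Theta$ is convex and contains $0$, the functions $\Phi_i$ are uniformly continuous on it, and $m'>m$. We can therefore fix $\zeta$, independently of $d$, so that
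$$\theta\in\Theta,\ \ \Phi_i(\theta)\le m\quad\Longrightarrow\quad(1-2\zeta)\theta+\zeta\Theta\subseteq\Theta_i. \tag{5}$$
Since $m'<\lambda_{k+1}$, equations (1) and (3) and Lemma 2 give, for small $d$,
$$\mathbb P_\theta(\text{reject }\mathcal H_i)\le\delta\qquad\text{for all }\theta\in\Theta_i. \tag{6}$$
Also, $R_\theta\ge\zeta\bar R$ for all $\theta\in(1-\zeta)\Theta$.

**Step 2: an idealized experiment.** For a quantizer $W$, let $w_y=W(y\mid\cdot)$ and $p^W_\theta(y)=\int w_yR_\theta$. Let $y^*$ be the first message maximizing $\bar w_y$, so that $\bar w_{y^*}\ge1/D$. Define
$$\tilde p^W_\theta(y)=\bar w_y+v(w_y)\cdot\theta\quad(y\ne y^*),\qquad \tilde p^W_\theta(y^*)=1-\sum_{y\ne y^*}\tilde p^W_\theta(y).$$
For small $d$ this is a probability vector, by Lemma 4 and because $\tilde p_\theta^W(y^*)\ge1/D-O(d)$. It depends on $\theta$ only through $D-1$ simple linear forms.

Lemma 4 gives $|\tilde p^W_\theta(y)-p^W_\theta(y)|=O(d^{1+1/k}\sqrt{\bar w_y})$ for $y\ne y^*$. Summing and using $\bar w_{y^*}\ge1/D$ gives the same bound for $y^*$. For $\theta\in(1-\zeta)\Theta$ we have $p^W_\theta(y)\ge\zeta\bar w_y$, so
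$$\mathrm{KL}(\tilde p^W_\theta\,\|\,p^W_\theta)\le\sum_{y:\,\bar w_y>0}\frac{(\tilde p^W_\theta(y)-p^W_\theta(y))^2}{p^W_\theta(y)}=O(d^{2+2/k}).$$
Messages with $\bar w_y=0$ have probability zero under both laws.

Let $\tilde{\mathbb P}_\theta$ be the law obtained by running the same test with each $Y_t$ drawn from $\tilde p^{W_t}_\theta$. The bound above is uniform in $W$, so the chain rule gives
$$\mathrm{KL}(\tilde{\mathbb P}_\theta\,\|\,\mathbb P_\theta)=O(nh^{1+1/k})\qquad\text{for }\theta\in(1-\zeta)\Theta. \tag{7}$$

**Step 3: in the idealized experiment the test errs, whatever $n$ is.** Fix the seed and a message sequence $y_1,\dots,y_n$. These determine the quantizers and the rejected hypothesis $\mathcal H_i$. At most $L$ quantizers occur, so the likelihood
$$\Lambda(\theta)=\prod_{t=1}^n\tilde p_\theta^{W_t}(y_t)$$
depends on $\theta$ only through at most $m$ simple linear forms. Let $\theta^i$ be given by Lemma 5 for these forms. Translation by a multiple of $\theta^i$ leaves $\Lambda$ unchanged. Hence (5) gives
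$$\int_{\Theta_i}\Lambda(\theta)\,d\theta\ \ge\ \int_{(1-2\zeta)\theta^i+\zeta\Theta}\Lambda(\theta)\,d\theta\ =\ \int_{\zeta\Theta}\Lambda(\theta)\,d\theta .$$
The translation depends on the messages, but the sets $\Theta_0$, $\Theta_1$ and $\zeta\Theta$ do not. Summing over message sequences and averaging over the seed yields
$$\sum_{i=0}^1\int_{\Theta_i}\tilde{\mathbb P}_\theta(\text{reject }\mathcal H_i)\,d\theta\ \ge\ \operatorname{vol}(\zeta\Theta)=\zeta^{k+1}\operatorname{vol}(\Theta).$$
So there are $i$ and $\theta\in\Theta_i$ with $\tilde{\mathbb P}_\theta(\text{reject }\mathcal H_i)\ge q:=\zeta^{k+1}/2$.

**Step 4: comparison.** For this $\theta$, inequality (6) and data processing give
$$\mathrm{KL}(\tilde{\mathbb P}_\theta\,\|\,\mathbb P_\theta)\ge q\log(1/\delta)-\log2\ge\tfrac q2\log(1/\delta)$$
whenever $\delta\le\delta_0:=4^{-1/q}$. Together with (7), this proves the bound.

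An oblivious test can be repeated without using new quantizers. A majority vote over a constant number of repetitions reduces error $1/3$ to $\delta_0$. So for oblivious tests the bound extends to all $\delta\le1/3$, with a smaller $c$. ∎

## 4 Proof of Theorem 2

Here $C_\gamma$ may change from line to line. Put $A=h^{-1/k}$ and $t_j=2j/k-1$, and define levels
$$\ell_j=\operatorname{sgn}(t_j)\,h^{(1-|t_j|)/2},\qquad -1=\ell_0<\dots<\ell_k=1 .$$
For $j=1,\dots,k$, let $B_j=\{\ell_{j-1}\le f<\ell_j\}$, with $\{f=1\}$ added to $B_k$. Let $\Delta_j=\int_{B_j}(c_0-c_1)^2$. Choose a set $J$ of $m$ indices with the largest $\Delta_j$, and put
$$S=\bigcup_{j\in J}B_j,\qquad \Delta=\sum_{j\in J}\Delta_j,\qquad g=f1_S.$$
We first bound the moments of $g$.

**Lemma 6.** *We have $\Delta\ge2\rho h$. There are numbers $\tau_0,\tau_1$, independent of $R$, with $\tau_0-\tau_1\ge\eta\Delta/2$, such that $\mathbb E_R g\ge\tau_0$ under $\mathcal H_0$ and $\mathbb E_Rg\le\tau_1$ under $\mathcal H_1$. Under either hypothesis, $\mathbb E_Rg^2\le4\Delta$.*

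*Proof.* Let $\omega_j=\sigma$ for $j\in\{1,k\}$ and $\omega_j=\rho$ otherwise, so that $\sum_j\omega_j=\lambda_k$. A point where exactly one of $c_0,c_1$ vanishes has $|f|=1$ and lies in $B_1\cup B_k$. Where both vanish, $V=0$. Lemma 1 therefore gives the first inequality in
$$2(r_0^2+r_1^2)\le\sum_j\omega_j\Delta_j\le(1-\eta)\Delta. \tag{8}$$
The second holds because the weights $\omega_j/(1-\eta)$ lie in $[0,1]$ and sum to at most $m$. It follows also that $\Delta\ge\rho\sum_j\Delta_j\ge2\rho h$.

We have the pointwise identity
$$fs^2+(s-c_0)^2=(1+f)\Big(s-\frac{c_0+c_1}2\Big)^2+\frac{c_0(c_0-c_1)}2 .$$
This identity and its version with $c_0,c_1$ exchanged give, for every measurable set $B$,
$$\frac12\int_Bc_0(c_0-c_1)-\int_B(s-c_0)^2\ \le\ \mathbb E_R[f1_B]\ \le\ \frac12\int_Bc_1(c_0-c_1)+\int_B(s-c_1)^2. \tag{9}$$
By Lemma 1 we may take
$$\tau_0=\frac12\int_Sc_0(c_0-c_1)-r_0^2,\qquad\tau_1=\frac12\int_Sc_1(c_0-c_1)+r_1^2.$$
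Their difference is $\Delta/2-r_0^2-r_1^2$, which is at least $\eta\Delta/2$ by (8).

Finally, $|f|c_i\le|c_0-c_1|$. So under $\mathcal H_i$,
$$\|gs\|\le\|gc_i\|+\|s-c_i\|\le\sqrt\Delta+r_i\le2\sqrt\Delta.\qquad∎$$

Next we round $g$, using one message for each retained window.

**Lemma 7.** *For $j\in J$ there are numbers $|z_j|\le2$ and functions $w_j\ge0$ such that $\sum_jw_j\le1$ and each $2z_jw_j-f1_{B_j}$ is constant. Under either hypothesis,*
$$\sum_{j\in J}z_j^2\,\mathbb E_Rw_j\le C_\gamma A\Delta .$$

*Proof.* If $\ell_{j-1}\ell_j\ge0$, let $z_j$ be whichever of $\ell_{j-1},\ell_j$ has the larger absolute value, and let $w_j=f1_{B_j}/(2z_j)$. Otherwise $\ell_j=-\ell_{j-1}=\sqrt{Ah}$, and we let $z_j=2\ell_j$ and $w_j=(f1_{B_j}+\ell_j)/(2z_j)$. Each $w_j$ takes values in $[0,1/2]$, and at most two are nonzero at any point. Hence $\sum_jw_j\le1$.

We bound the sum over the three kinds of window, using $\mathbb E_Rg^2\le4\Delta$.

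- If $\ell_{j-1}\ell_j>0$, then $|z_j|\le A|f|$ on $B_j$. These windows together contribute at most $A\,\mathbb E_Rg^2/2\le2A\Delta$.
- If one endpoint is zero, then $|z_j|=A\sqrt h$. These windows together contribute at most $A\sqrt h\,\mathbb E_R|g|/2\le A\sqrt{h\Delta}$.
- A window with zero in its interior contributes at most $z_j^2/2=2Ah$.

The claim follows from $h\le\Delta/(2\rho)$. ∎

*Proof of Theorem 2.* Split $J$ into $L$ groups of size $D-1$. The quantizer of a group outputs each label $j$ in that group with probability $w_j(x)$, and outputs a blank otherwise. Apply each quantizer to $n'$ samples. Give label $j$ the score $2z_j$ and the blank the score $0$. Let $T$ be the total score divided by $n'$.

By Lemma 7, $\mathbb ET=\mathbb E_Rg+\beta$ for a known constant $\beta$, and $\operatorname{Var}T\le C_\gamma A\Delta/n'$. Moreover, $T$ is a sum of independent terms of absolute value at most $4/n'$.

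Output $\mathcal H_0$ if $T-\beta\ge(\tau_0+\tau_1)/2$, and $\mathcal H_1$ otherwise. By Lemma 6, an error requires $T$ to deviate from its mean by at least $\eta\Delta/4$ in a given direction. Bernstein's inequality bounds this probability by
$$\exp\Big(-\frac{n'\eta^2\Delta}{C_\gamma A}\Big).$$
Since $\Delta/A\ge2\rho h^{1+1/k}$ and the test uses $Ln'$ samples, the theorem follows. ∎

## 5 Proofs of other results

### 5.1 Proof of Lemma 3

Apply Lemmas 6 and 7 with both $m$ and $k$ equal to $\lceil\log(1/h)\rceil$. Then all windows are retained, $A\le e$, and (8) gives $2r_i^2\le\sigma\Delta$.

Use the seed to draw $j$ with probability $\Delta_j/\Delta$. Every sample then reports a $\mathrm{Bernoulli}(w_j(X_t))$ bit. By Lemma 7, the bits give an unbiased estimate $\hat x_j$ of
$$x_j=\frac2{\Delta_j}\Big(\mathbb E_R[f1_{B_j}]-\frac12\int_{B_j}c_1(c_0-c_1)\Big),\qquad\text{with}\qquad\mathbb E|\hat x_j-x_j|\le\frac{C_\gamma}{\Delta_j}\sqrt{\frac\Delta n}.$$
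Output $\mathcal H_0$ with probability equal to $\hat x_j$ clipped to $[0,1]$.

By (9),
$$1-x_j\le\frac2{\Delta_j}\int_{B_j}(s-c_0)^2,\qquad x_j\le\frac2{\Delta_j}\int_{B_j}(s-c_1)^2.$$
Averaging over $j$, the error under $\mathcal H_i$ is at most
$$\frac{2r_i^2}\Delta+\frac{C_\gamma k}{\sqrt{n\Delta}}\le\sigma+\frac{C_\gamma k}{\sqrt{2\rho nh}}.$$
This is at most $\delta$ for the stated number of samples. ∎

### 5.2 Proof of Theorem 3

We claim that pointwise,
$$\psi\,(2s^2-a^2-b^2)+(2+\sqrt2)(s-a)^2-(2-\sqrt2)(s-b)^2\ge0. \tag{10}$$
This is clear if $a=b=0$. Otherwise, by homogeneity, assume $a^2+b^2=2$, so that $\psi=(a^2-b^2)/2$. Expanding shows that the left side equals
$$2(\sqrt2+\psi)(s-1)^2+2s\,(\sqrt2-a+b)(2-a-b).$$
Every factor is nonnegative, since $|\psi|\le1$, $a\le\sqrt2$ and $a+b\le2$. Integrating (10) and using $\int\psi\,(a^2+b^2)=\int(P-Q)=0$ gives the first claim.

Now let $\gamma>1+\sqrt2$. By symmetry, assume $\mathcal H_0$, and put $\Gamma=H^2(Q,R)$. The triangle inequality gives $h\le4\Gamma$. The first claim gives
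$$\mathbb E_R\psi\ge\Big(2-\sqrt2-\frac{2+\sqrt2}{\gamma^2}\Big)\Gamma,$$
and the coefficient is positive. Since $|\psi|a\le2|a-b|$, we also have
$$\|\psi s\|\le2\|a-b\|+\|s-a\|=O(\sqrt\Gamma).$$
By Bernstein's inequality, HellingerTest errs with probability $\exp(-\Omega(n\Gamma))\le\exp(-\Omega(nh))$. Each bit $Y_t$ has mean $1/2+\Omega(h)$, so by Hoeffding's inequality the majority vote errs with probability $\exp(-\Omega(nh^2))$. ∎

## 6 Relationship between the hypotheses and balls

### 6.1 Proof of Lemma 1

Hypothesis $\mathcal H_0$ is equivalent to
$$\langle\kappa a-b,\ s\rangle\ge\kappa-1. \tag{11}$$
As $s\ge0$, this implies $\langle c_0,s\rangle\ge1$. Since $\|s\|=1$, the latter is equivalent to $\|s-c_0\|^2\le r_0^2$. The case of $\mathcal H_1$ is symmetric. The formula for $r_0^2+r_1^2$ follows from $\|a\|=\|b\|=1$.

For the pointwise claims, assume $a\ge b$. Then $c_0\ge a$ and $c_1\le b$, which proves claim 1.

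If $c_1>0$, put $x=(a-b)/(\kappa-1)$. Then $c_0=a+x$ and $c_1=b-x$. Hence $V=2\kappa x^2$ and $c_0-c_1=(\kappa+1)x$, which proves claim 2.

If $c_1=0$, then $a\ge c_0(\kappa-1)/\kappa$. Hence
$$V\le c_0^2-a^2\le \frac{2\kappa-1}{\kappa^2}\,c_0^2,$$
with equality when $b=0$. This proves claim 3. ∎

### 6.2 Proof of Lemma 2

Take $i=0$, so that $\langle c_0,s\rangle>1$. The set $G=\{\kappa a<b\}$ is a finite union of pieces on which $P$, $Q$ and $R$ are constant. Cut each piece into $K$ equal intervals, and cut each interval into $K$ equal parts. Independently for each interval, spread all of its $R$-mass uniformly over one part chosen uniformly at random. Call the resulting density $R'$. Then
$$\langle\kappa a-b,\sqrt{R'}\rangle=(\kappa-1)\langle c_0,s\rangle+K^{-1/2}\int_G(\kappa a-b)s .$$
By (11), every realization of $R'$ satisfies $\mathcal H_0$ once $K$ is large.

We can couple $n$ samples from the random $R'$ with $n$ samples from $R$ so that they agree unless two fall in the same interval. Each interval has mass at most $1/K$, so this happens with probability at most $n^2/K$. Under $R$, the test therefore rejects $\mathcal H_0$ with probability at most $\delta+n^2/K$. Let $K\to\infty$. ∎

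## 7 Conclusion

With a fixed number of finite quantizers and small error probability, Hellinger robustness has a polynomial worst-case cost at every fixed slack. Away from the exceptional slacks we determined its exponent, which adaptivity and shared randomness do not change. At the exceptional slacks our bounds differ by one step. We did not optimize the constant $\delta_0$. It remains open how the exponent for tests with a seed varies as $\delta$ moves from $\delta_0$ to the range of Lemma 3.
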